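# Limits of Selling Demand Response Using Options When the Aggregator Anticipates Exercise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muthirayan, Kalathil, Li, Poolla and Varaiya proposed two markets for call options on load curtailment. They found numerically that one well-chosen strike recovers almost all the savings of an intermediate spot market. This paper asks whether listing more strikes can recover the rest. We assume smooth primitives, an interior social optimum, and one aggregator that takes option prices as given and correctly anticipates exercise. In every such instance, the competitive equilibria of both markets stay a positive distance from the social optimum, uniformly over all finite menus of strikes. We then study local equilibria, in which the aggregator considers only small deviations and opting out. For the original market we find a sharp threshold in $\rho$, the largest ratio of the slope of demand for curtailment to the slope of its supply at the optimum. If $\rho<1$, local equilibria can approach the optimum. If $\rho>1$, they cannot. For every $\rho>1$ we construct heavy-tailed instances with quadratic disutility in which all local equilibria of that market capture a vanishing share of the savings, while one negotiated option contract captures nearly $1-\rho^{-2}$.

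## I. Introduction

In a two-settlement electricity market, a load serving entity (LSE) commits to most of its energy a day ahead and covers the remainder in real time. Between these dates its wind forecast improves, and it can pay an aggregator to curtail load. A spot market at the intermediate time would schedule this curtailment efficiently, but it is costly to organize.

Muthirayan et al. [1] proposed call options as a substitute. In their *original market*, the LSE chooses its day-ahead purchase freely. In their *redesigned market*, the day-ahead purchase and the number of options must add up to a fixed total. They bound the equilibrium cost of the redesigned market between that of the spot market and that of having no demand response. In their case study, the best strike recovers over 99% of the savings in either market.

*Can a richer menu of strikes close the gap?* Options at many strikes form a staircase that can follow the aggregator's marginal cost as closely as desired, so negotiated contracts do approach the optimum. A competitive equilibrium asks for more: at the posted prices, the aggregator must prefer this staircase to every other one. We show that it does not.

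*How much can be lost?* Essentially all of the savings can be lost, even when a single negotiated contract is nearly efficient.

### A. Our Contributions

All results assume the regularity conditions of Assumption 1 and a single price-taking aggregator that anticipates exercise. Section II-C explains how this compares with [1].

- First, every instance has a positive welfare gap that no finite menu of strikes removes at a competitive equilibrium of either market (Theorem 1).
- Second, we weaken the equilibrium notion to local optimality and nonnegative profit for the aggregator. The gap persists in both markets when the slope ratio $\rho$ exceeds one. It can be made arbitrarily small in the original market when $\rho<1$ (Theorem 2).
- Third, for every $\rho>1$ we construct instances in which the spot market saves an arbitrarily large amount, while every local equilibrium of the original market saves at most 2. In these instances the redesigned market captures at most a share $1-\rho^{-2}+o(1)$ (Theorem 3).

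### B. Related Work

The closest work is [1], whose model we use. We know of no earlier lower bound on its equilibrium welfare gap that holds for all menus.

*Finite menus:* Chao and Wilson [2] show that a few priority classes approximate spot pricing. Roberts and Spence [3] and Unold and Requate [4] approximate an efficient supply curve by staircases of licenses or options. In these designs a planner sets the menu and its terms. Here the quantities must also be optimal for the seller.

*Supply options:* Martínez-de-Albéniz and Simchi-Levi [5] bound the loss by 25% when suppliers with constant marginal costs bid reservation and execution prices. Anderson, Chen and Shao [6] obtain efficient equilibria from nonlinear bids under a submodularity condition. Their sellers set prices, whereas ours faces linear prices. Cash-settled electricity options [7], [8] have payoffs determined by a real-time price, rather than by the holder's demand for delivery.

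*Linear prices and incentives:* Hidden actions and private information are known to obstruct price-taking equilibrium [9], [10]. Attar, Mariotti and Salanié [11] prove a market breakdown for strategic sellers posting convex tariffs. Our results are in this spirit.

*Borrowed ideas:* The comparison of slopes recalls Weitzman [12], who uses it to rank price and quantity controls. We compute profit unit by unit, as in Wilson's demand profile [13]. Lemma 4 resembles the optimality conditions for scalar quantizers, where the log-curvature of the density also matters [14].

Section II sets up the model. Sections III–V present the three theorems, Section VI revisits the case study of [1], and Section VII concludes. Proofs are in Section VIII.

## II. Preliminaries

### A. Model Uncertainties

The load is $l$. The LSE buys $q\ge0$ units a day ahead at price $\pi^{da}>0$. An information state $s\in[0,1]$ with density $\alpha$ is then revealed, and $y_s\in[0,l]$ units are curtailed at disutility $\phi(y_s)$. Given $s$, wind has distribution function $P_s$. The real-time price is conditionally independent of wind and has mean $\bar\pi^{rt}_s$.

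Once $z$ units have been secured, the marginal value of energy and the expected real-time cost are
$$v(z,s)=\bar\pi^{rt}_sP_s(l-z),\qquad L(z,s)=\int_z^\infty v(u,s)\,du .$$
The system cost is
$$J(q,y)=\pi^{da}q+\mathbb E\,[\phi(y_s)+L(q+y_s,s)].$$
Write $c=\phi'$. Let $(q^*,y^*)$ minimize $J$, with value $J^*$.

**Assumption 1.**

1. The density $\alpha$ is continuous and positive on $[0,1]$.
2. $\phi\in C^2[0,l]$, with $\phi(0)=0$, $c(0)>0$ and $\phi''>0$.
3. The function $v$ is continuous, nonincreasing in both arguments, and zero for $z\ge l$. On $\{v>0\}$ it is $C^1$, with $v_z<0$ and $v_s<0$.
4. $q^*>0$ and $v(q^*,1)<c(0)<v(q^*,0)$.

The last condition says that the planner buys some energy a day ahead and curtails in some states but not in all.

### B. The Social Planner

Strict convexity of $\phi$ makes $y^*$ unique. Then $q^*$ is unique, because $L(\cdot,s)$ is strictly convex wherever it is positive.

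Let $y^*_s(q)$ be the optimal curtailment for a given $q$, and let $\mu^*_s(q)=v(q+y_s^*(q),s)$. The convex function $q\mapsto J(q,y^*(q))$ has derivative $\pi^{da}-\mathbb E\,\mu_s^*(q)$, as in [1, Prop. 2]. Writing $\mu^*_s=\mu_s^*(q^*)$, we have
$$\mathbb E\,\mu_s^*=\pi^{da},\qquad \mu_s^*\le c(y_s^*)\ \text{ with equality if } y^*_s>0. \tag{1}$$

Define $\bar s\in(0,1)$ by $v(q^*,\bar s)=c(0)$. Then $y_s^*=0$ for $s\ge\bar s$. On $[0,\bar s]$, the implicit function theorem shows that $y^*$ is $C^1$ with negative derivative. Put $\bar y=y_0^*$, $\underline c=c(0)$ and $\bar c=c(\bar y)$. Let $\sigma:[0,\bar y]\to[0,\bar s]$ be the inverse of $y^*$.

Let $J^*_{ndr}=\min_qJ(q,0)$. The *savings* of an outcome are $G=J^*_{ndr}-J(q,y)$. The spot market attains $G^*=J^*_{ndr}-J^*>0$ [1, Thm. 1]. The *slope ratio* is
$$\rho=\max_{0\le s\le\bar s}\frac{|v_z(q^*+y_s^*,s)|}{\phi''(y_s^*)} .$$
Its numerator is the expected real-time price times the conditional density of wind at the margin. A concentrated wind forecast therefore tends to make $\rho$ large.

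### C. Decision Making of Players

A *menu* is a finite set of positive strikes. A portfolio $x$ holds $x_K\ge0$ options at strike $K$, each with option price $\pi^o_K$. A strike is *traded* if $x_K>0$. Let $X=|x|$ be the total quantity. Order the options by increasing strike, and let $\kappa(u)$ be the strike of unit $u\in(0,X]$.

**LSE.** In state $s$, the LSE exercises unit $u$ exactly when $v(q+u,s)>\kappa(u)$. The exercised units form an initial interval, whose length $y_s$ is nonincreasing in $s$. The LSE's expected cost is
$$J^{LSE}(q,x)=\pi^{da}q+\pi^o\!\cdot x+\mathbb E\Big[L(q,s)-\int_0^X\big(v(q+u,s)-\kappa(u)\big)_+du\Big]. \tag{2}$$

**Aggregator.** Let $F(z,K)=\mathbb P\{v(z,s)>K\}$, which is continuous for $K>0$. The aggregator's expected profit is
$$\Pi(x;q)=\pi^o\!\cdot x+\int_0^X\big(\kappa(u)-c(u)\big)F(q+u,\kappa(u))\,du. \tag{3}$$

**Definition 1 (Competitive Equilibrium).** In the original market, $(\pi^o,q,x)$ is a competitive equilibrium if $(q,x)$ minimizes $J^{LSE}$ over all nonnegative decisions, and $x$ maximizes $\Pi(x';q)$ over $|x'|\le l$.

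In the redesigned market with total $l'\in[0,l]$, we require $q=l'-|x|$. Over $|x'|\le l'$, the portfolio $x$ must minimize $J^{LSE}(l'-|x'|,x')$ and maximize $\Pi(x';l'-|x'|)$.

**Definition 2 (Local Equilibrium).** A local equilibrium is defined in the same way, except that $x$ need only be a local maximizer for the aggregator and give it nonnegative profit.

Every competitive equilibrium is a local equilibrium. Equilibria exist, since no trade at a prohibitive strike is one.

With one strike, Definition 1 is Definitions 3 and 4 of [1], with every portfolio evaluated at the exercise it actually induces. The welfare argument for the redesigned market in [1, Thm. 3] uses this evaluation. For the original market, the proof of [1, Lemma 3] instead holds the set of fully exercising states fixed as $x$ varies. That convention gives the same first-order condition, but it misstates the exercise away from the equilibrium quantity. **Our theorems do not apply to an aggregator that follows that convention.**

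Negotiated contracts face no comparable limit. Take $k$ blocks of size $l/k$ with strikes $c(il/k)$, $i=1,\dots,k$. The resulting exercise payment lies between $\phi$ and $\phi+l^2\max\phi''/(2k)$. The LSE's own decisions therefore bring the system cost within $l^2\max\phi''/(2k)$ of $J^*$.

## III. Competitive Equilibria with Many Strikes

**Theorem 1.** *For every instance satisfying Assumption 1, there is $\delta>0$ such that $J(q,y)\ge J^*+\delta$ at every competitive equilibrium of either market, for every menu and every $l'$.*

The proof is in Section VIII-B. It uses compactness and does not give an explicit $\delta$.

The two markets fail for different reasons. In the original market, a nearly efficient equilibrium trades a strike about $t$ below the highest spot price, for any small $t$. This option sells for order $t^2$. The aggregator can write many more such options than will ever be exercised, at an expected loss of only $O(t^3)$.

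In the redesigned market, selling $t$ more options lowers the day-ahead purchase by $t$. The aggregator can raise its strikes so that curtailment is almost unchanged, and this again gains order $t^2$.

## IV. Local Equilibria

The deviation in the original market is large, so one might hope that a position limit would restore efficiency. Local equilibria test this hope, because a limit that does not bind cannot prevent small deviations.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $\rho>1$, there is $\delta>0$ such that $J(q,y)\ge J^*+\delta$ at every local equilibrium of either market, for every menu and every $l'$.*

*(b) If $\rho<1$, then for all large $k$ the original market has a local equilibrium with $k$ strikes, and the system costs of these equilibria tend to $J^*$.*

The proof is in Section VIII-D. Moving options between two nearby strikes affects profit in two ways. Rising marginal disutility makes profit concave in the amount moved. The falling probability of exercise makes it convex. The second effect dominates where demand is steeper than supply.

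## V. The Size of the Loss

Fix $r>1$ and a large $H$. Let $\theta=H(1-s)$ have density $g(\theta)\propto(1+\theta)^{-3}$ on $[0,H]$. Set
$$l=H/r,\qquad \pi^{da}=\tfrac14,\qquad \phi(y)=y+\tfrac12y^2,\qquad \bar\pi^{rt}_s=H+\theta/2 .$$
Given $s$, let wind be uniform on $[(H-\theta)/r,\ (2H-\theta/2)/r]$. As in [1], a larger $s$ means stochastically more wind and a lower real-time price. Direct substitution gives
$$v(z,s)=(\theta-rz)_+ .$$

**Theorem 3.** *For large $H$, this instance satisfies Assumption 1 and has $\rho=r$. As $H\to\infty$ with $r$ fixed, $G^*=(\ln H)/(1+r)+O(1)$, and the following hold uniformly over menus and $l'$.*

*(a) Every local equilibrium of the original market has $G\le2$.*

*(b) Every local equilibrium of the redesigned market has $G\le(1-r^{-2}+o(1))\,G^*$.*

*(c) A negotiated contract for $l$ options at strike 1, with the LSE choosing $q$ freely, has $G\ge(1-r^{-2}-o(1))\,G^*$.*

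The proof is in Section VIII-E. For large $r$, one contract is almost efficient while the original market achieves almost nothing. For $r$ near one, both markets achieve almost nothing. The construction uses heavy-tailed shortfalls and a real-time price far above the day-ahead price.

Theorems 2(b) and 3(a) give an exact worst case. Let $S(r)$ be the infimum, over instances satisfying Assumption 1 with $\rho=r$, of the supremum of $G/G^*$ over all menus and local equilibria of the original market. Then
$$S(r)=1\quad\text{for }0<r<1,\qquad\qquad S(r)=0\quad\text{for }r>1 .$$

## VI. Case Study

We illustrate both obstructions with the example of [1], where $l=3$ and $\phi(y)=15y+15y^2$. The figures below are approximate readings of its plotted data. No theorem depends on them.

*1. Slope ratio:* Near $s=0.5$, the spot price equals the reported best strike, $K=22.6$. There the spot curtailment has slope $v_s/(|v_z|+\phi'')\approx-1.62$ in $s$, and the exercised quantity has slope $v_s/|v_z|\approx-2.10$. Hence $|v_z|/\phi''\approx3.4$, well above the threshold.

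*2. Writing extra options:* The reported quantity is $x\approx0.53$, and it is fully exercised with probability $F_0\approx0.66$. The aggregator's first-order condition gives $\pi^o=(c(x)-K)F_0$. Extrapolating the exercise curve to $s=0$, the LSE would never use more than $d\approx1.31$ options. By (3), raising $x$ to $l$ gains the aggregator at least
$$F_0\big[(c(x)-K)(l-d)-15(d-x)^2\big]\approx 3.3\text{ dollars}.$$
This is about the entire saving of the spot market. On these readings, the reported outcome is a very good contract but not an equilibrium of the original market under Definition 1.

## VII. Conclusion

With one aggregator that anticipates exercise, and under Assumption 1, no menu of strikes lets either competitive market of [1] approach the spot market. Limiting the aggregator to small deviations repairs the original market when $\rho<1$ and fails to do so when $\rho>1$. We have not settled local equilibria when $\rho=1$, or those of the redesigned market when $\rho<1$. Markets in which many aggregators share the exercise also remain open.

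## VIII. Proofs

### A. Prices, Profits and Convergence

Given $(q,x)$, put $\mu_s=v(q+y_s,s)$ and $\Gamma(K)=\mathbb E(\mu_s-K)_+$. List the strikes as $K_1<\dots<K_k$, with cumulative quantities $X_i$. Set $K_0=X_0=0$ and $K_{k+1}=\infty$.

**Lemma 1.** *(a) For $K_i\le t<K_{i+1}$, we have $\mu_s>t$ if and only if $v(q+X_i,s)>t$.*

*(b) $J^{LSE}$ is convex and $C^1$, with*
$$\partial_qJ^{LSE}=\pi^{da}-\mathbb E\mu_s,\qquad \partial_{x_K}J^{LSE}=\pi^o_K-\Gamma(K).$$

*(c) At a local equilibrium there is $\lambda$ such that $\pi^o_K=\Gamma(K)+\lambda$ for all traded $K$. In the original market $\lambda=0$. In the redesigned market $\lambda=\pi^{da}-\mathbb E\mu_s$ if $q>0$.*

*Proof.* (a) The claim is immediate if $y_s=X_i$. If $y_s<X_i$, the units just above $y_s$ are not exercised, so $v(q+X_i,s)\le\mu_s\le K_i\le t$. If $y_s>X_i$, the units just below $y_s$ are exercised, so $v(q+X_i,s)\ge\mu_s\ge K_{i+1}>t$.

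(b) The bracket in (2) is the minimum of $\sum_KKy_K+L(q+\sum_Ky_K,s)$ over $0\le y_K\le x_K$. It is therefore convex in $(q,x)$. With $Z_i=q+X_i$ and $Z_{-1}=0$, it equals
$$L(0,s)-\sum_{i=0}^k\int_{Z_{i-1}}^{Z_i}(v(z,s)-K_i)_+\,dz .$$
Its derivative in $Z_i$ is $-\int_{K_i}^{K_{i+1}}\mathbf 1\{v(Z_i,s)>t\}\,dt$. By (a), this equals $-\int_{K_i}^{K_{i+1}}\mathbf 1\{\mu_s>t\}\,dt$. Raising $q$ raises every $Z_i$, and raising $x_{K_j}$ raises those with $i\ge j$. Summing and taking expectations gives the formulas.

(c) These are the LSE's first-order conditions. If $q=0$ in the redesigned market, use shifts between traded strikes. ∎

**Lemma 2.** *At a local equilibrium, consider any portfolio on the traded strikes, with schedule $\kappa'$ and total $X'$. Let the day-ahead purchase be $q'$ and the resulting exercise be $y'$. The aggregator's profit is*
$$\lambda X'+\int_0^{X'}\big[\Gamma(\kappa')+(\kappa'-c)F(q'+u,\kappa')\big]du=\lambda X'+\mathbb E\big[\mu_sy_s'-\phi(y_s')+B_s\big], \tag{4}$$
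*where*
$$B_s=\int_0^{y_s'}(\kappa'-\mu_s)_+\,du+\int_{y_s'}^{X'}(\mu_s-\kappa')_+\,du\ \ge 0 .$$
*The equilibrium profit is $\lambda X+\mathbb E[\mu_sy_s-\phi(y_s)]$.*

*Proof.* The left side of (4) follows from (3) and Lemma 1(c). Its integral equals
$$\mathbb E\Big[\int_0^{X'}(\mu_s-\kappa')_+\,du+\int_0^{y_s'}\kappa'\,du-\phi(y_s')\Big].$$
Now use $(\mu_s-\kappa')_++\kappa'=\mu_s+(\kappa'-\mu_s)_+$ on $(0,y'_s)$. At the equilibrium portfolio, $\kappa\le\mu_s$ below $y_s$ and $\kappa\ge\mu_s$ above it, so $B_s=0$. ∎

The equality in (4) is algebraic. It holds for any bounded, positive, nondecreasing $\kappa'$ and any bounded $\mu$.

**Lemma 3.** *Suppose a sequence of local equilibria has $J(q_n,y^n)\to J^*$. Then $q_n\to q^*$, $y_s^n\to y_s^*$ for $0<s<1$, and $\mathbb E|\mu^n_s-\mu_s^*|\to0$. Moreover, $\kappa_n(u)\to c(u)$ for $0<u<\bar y$.*

*Proof.* Write $z_s=q+y_s$ and $z^*_s=q^*+y^*_s$. By (1),
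$$J(q,y)-J^*=\mathbb E\big[\phi(y_s)-\phi(y^*_s)-\mu^*_s(y_s-y^*_s)\big]+\mathbb E\big[L(z_s,s)-L(z^*_s,s)+\mu_s^*(z_s-z_s^*)\big].$$
The second term is nonnegative by convexity. By (1), the first is at least $\frac12\min\phi''\cdot\mathbb E(y_s-y_s^*)^2$. Hence $y^n\to y^*$ in $L^2$. Each $y^n$ is monotone and $y^*$ is continuous, so convergence is pointwise on $(0,1)$.

The $q_n$ are bounded, and any limit point $q$ satisfies $J(q,y^*)=J^*$. Thus $q_n\to q^*$. Bounded convergence gives the claim about $\mu^n$.

Fix $u\in(0,\bar y)$ and states $0<s'<\sigma(u)<s''<1$. For large $n$ we have $y^n_{s'}>u>y^n_{s''}$, so
$$v(q_n+u,s'')\le\kappa_n(u)<v(q_n+u,s').$$
Let $n\to\infty$, and then let $s',s''\to\sigma(u)$. Both bounds tend to $v(q^*+u,\sigma(u))=c(u)$. ∎

### B. Proof of Theorem 1

Suppose the theorem fails. Then one of the two markets has a sequence of competitive equilibria with costs tending to $J^*$. Lemmas 1–3 and (1) give the following.

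- $\lambda_n\to0$, and $\Gamma_n\to\Gamma^*$ uniformly, where $\Gamma^*(K)=\mathbb E(\mu_s^*-K)_+$.
- The equilibrium profits tend to $\Pi^*=\mathbb E[\mu_s^*y_s^*-\phi(y_s^*)]$.
- Every point of $[\underline c,\bar c]$ is a limit of traded strikes.

*Step 1: A limiting inequality.* Fix a small $t>0$. In the original market, put $(q',X')=(q^*,l)$. In the redesigned market, pass to a subsequence with $l_n'\to l'$, and put $(q',X')=(q^*-t,\ l'-q^*+t)$. Since $y^n_s\le l_n'-q_n$ for all $s$, we have $X'\ge\bar y+t$ in this case.

Let $\kappa':(0,l]\to[\underline c,\bar c]$ be nondecreasing. In the $n$th equilibrium, round each $\kappa'(u)$ to the nearest traded strike, breaking ties downward. Keep the first $l$ units in the original market, or the first $l_n'-q'$ units in the redesigned market. This is a feasible deviation. It leads to the day-ahead purchase $q_n$ or $q'$, respectively.

The rounded schedules converge pointwise to $\kappa'$. By continuity of $F$ and bounded convergence in (4), the deviation profits tend to $\mathbb E[\mu_s^*y_s'-\phi(y_s')+B_s]$. Here $y'$ is the exercise under $(q',\kappa',X')$, and $B_s$ is computed with $\mu^*$. This limit cannot exceed $\Pi^*$, so
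$$\mathbb EB_s\le\mathbb ED_s,\qquad D_s=\phi(y_s')-\phi(y_s^*)-\mu_s^*(y_s'-y_s^*). \tag{5}$$

We now violate (5) in each market. Below, $\gamma$ and $M$ denote positive constants independent of $t$. We use two facts.

- On the compact set $\{v\ge\underline c\}$, the partial derivatives of $v$ are uniformly continuous and bounded away from zero.
- On $[0,\bar s]$, the function $\mu_s^*=c(y_s^*)$ is $C^1$ with negative derivative. Therefore
$$\mathbb P\{\mu_s^*>\bar c-t\}=O(t),\qquad \mathbb E(\mu_s^*-\bar c+t)_+\ge\gamma t^2. \tag{6}$$

*Step 2: The original market.* Take $\kappa'(u)=\min\{c(u),\bar c-t\}$. In every state, the units $u<y_s^*$ are exercised. If $\mu_s^*\le\bar c-t$, no other unit is exercised, so $D_s=0$.

Suppose $\mu_s^*>\bar c-t$. Then $\kappa'=\bar c-t$ beyond $y_s^*$, and
$$\bar c-t\le v(q^*+y_s',s)\le v(q^*+y_s^*,s)\le\bar c .$$
Thus $y_s'-y_s^*=O(t)$ and $D_s=O(t^2)$. By (6), $\mathbb ED_s=O(t^3)$.

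Since $v$ vanishes beyond $l$, we have $y_s'\le l-q^*$. In these same states, at least $q^*$ units with strike $\bar c-t$ are therefore unexercised. Hence
$$\mathbb EB_s\ge q^*\,\mathbb E(\mu_s^*-\bar c+t)_+\ge q^*\gamma t^2 .$$
This contradicts (5) for small $t$.

*Step 3: The redesigned market.* For $0\le u\le\bar y$, let $c_t(u)=v(q^*-t+u,\sigma(u))$. Then $c_0=c$, and $c_t\to c$ in $C^1$ as $t\to0$. For small $t$, the function $c_t$ is therefore increasing and $M$-Lipschitz, and
$$\gamma t\le c_t-c\le Mt .$$
Take $\kappa'=\min\{c_t,\bar c\}$ on $(0,\bar y]$, and $\kappa'=\bar c$ afterwards. There are three kinds of states.

- If $s\ge\bar s$, then $v(q',s)\le c_t(0)<\bar c$, so $y_s'=0=y_s^*$.
- If $s<\bar s$ and $c_t(y_s^*)\le\bar c$, then $v(q'+y_s^*,s)=\kappa'(y_s^*)$, so $y_s'=y_s^*$.
- Otherwise, $v(q'+y_s^*,s)>\bar c\ge v(q'+y_s^*+t,s)$ and $\kappa'(y^*_s)=\bar c$. Thus $y_s^*\le y_s'\le y_s^*+t$.

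States of the third kind have $\mu_s^*>\bar c-Mt$. Again $\mathbb ED_s=O(t^3)$ by (6).

The states with $y_s^*\in[\bar y/3,2\bar y/3]$ have positive probability, and they are of the second kind for small $t$. In each of them, $\kappa'(y_s')\ge\mu_s^*+\gamma t$. The Lipschitz bound gives
$$B_s\ge\int_0^{\gamma t/M}(\gamma t-Mu)\,du=\frac{\gamma^2t^2}{2M}.$$
This contradicts (5) for small $t$. ∎

### C. Moving a Breakpoint

Let
$$\mathcal R=\{(z,t):t>0,\ v(z,1)\le t\le v(z,0)\}.$$
For $(z,t)\in\mathcal R$, let $s$ be the unique state with $v(z,s)=t$. Define
$$f(z,t)=\frac{\alpha(s)}{|v_s(z,s)|},\qquad b(z,t)=|v_z(z,s)| .$$
Both functions are continuous and positive on $\mathcal R$. Call $(z,t)\in\mathcal R$ *interior* if $0<s<1$. At interior points, the implicit function theorem gives $F_t=-f$ and $F_z=-bf$.

For $K<K'$, define
$$A(u)=\int_K^{K'}(t-c(u))\,f(q+u,t)\,dt,$$
$$Q(u)=(c(u)-K)\,(bf)(q+u,K)+(K'-c(u))\,(bf)(q+u,K')-\phi''(u)\int_K^{K'}f(q+u,t)\,dt .$$

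**Lemma 4.** *Let $K<K'$ be adjacent traded strikes with breakpoint $X_i$, and suppose $\pi^o_K-\pi^o_{K'}=\Gamma(K)-\Gamma(K')$. Suppose the points $(q+X_i,t)$, $K\le t\le K'$, are interior. Move the breakpoint while keeping prices, $q$ and all other cumulative quantities fixed. The first and second derivatives of the aggregator's profit at $X_i$ are $A(X_i)$ and $Q(X_i)$.*

*Consequently, at a local equilibrium of either market, $A(X_i)=0$, $c(X_i)\in(K,K')$ and $Q(X_i)\le0$.*

*Proof.* By (3), the derivative of profit when the breakpoint is at $u$ is
$$h(u)=\Gamma(K)-\Gamma(K')+(K-c(u))F(q+u,K)-(K'-c(u))F(q+u,K').$$
Differentiating gives $h'=Q$. Integration by parts gives
$$A(u)=h(u)-\big[\Gamma(K)-\Gamma(K')\big]+\int_K^{K'}F(q+u,t)\,dt. \tag{7}$$
By Lemma 1(a), applied to the traded strikes, $\Gamma(K)-\Gamma(K')=\int_K^{K'}F(q+X_i,t)\,dt$. Hence $h(X_i)=A(X_i)$.

At a local equilibrium, the condition on prices holds by Lemma 1(c). The move keeps the total fixed, so it is feasible in both directions in both markets. Finally, $A(X_i)=0$ and $f>0$ imply $c(X_i)\in(K,K')$. ∎

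Differentiating (7) gives $A'=Q-\int_K^{K'}bf\,dt$. Let $\varepsilon=K'-K$, and suppose $c(u)\in[K,K']$. Uniformly on compact subsets of $\mathcal R$, as $\varepsilon\to0$,
$$\frac{Q(u)}{\varepsilon}=f\,(b-\phi''(u))+o(1),\qquad \frac{A'(u)}{\varepsilon}=-f\,\phi''(u)+o(1), \tag{8}$$
where $f$ and $b$ are evaluated at $(q+u,c(u))$.

### D. Proof of Theorem 2

*(a)* Since $\rho>1$, continuity gives $u_0\in(0,\bar y)$ with $b(q^*+u_0,c(u_0))>\phi''(u_0)$. The point $(q^*+u_0,c(u_0))$ is interior.

Suppose a sequence of local equilibria has costs tending to $J^*$. By Lemma 3, for each small $\eta>0$ we have $\kappa_n(u_0\pm\eta)\to c(u_0\pm\eta)$. These limits differ, so for large $n$ the schedule $\kappa_n$ has a breakpoint in $[u_0-\eta,u_0+\eta]$. Its two adjacent strikes lie between $\kappa_n(u_0-\eta)$ and $\kappa_n(u_0+\eta)$.

Letting $\eta\to0$ slowly, we obtain breakpoints tending to $u_0$ whose adjacent strikes both tend to $c(u_0)$. For large $n$, Lemma 4 applies and gives $Q\le0$ at these breakpoints. But (8) gives $Q>0$, a contradiction.

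*(b)* Write $\bar y(q)=y_0^*(q)$. By continuity, there are $\rho'<1$ and an interval $I=[q^*-\eta,q^*+\eta]\subset(0,\infty)$ such that every $q\in I$ satisfies $v(q,1)<\underline c<v(q,0)$ and
$$b(q+u,c(u))\le\rho'\phi''(u)\qquad\text{for }0\le u\le\bar y(q). \tag{9}$$

*Step 1: A portfolio for each $q\in I$.* Let
$$\varepsilon=\frac{c(\bar y(q))-\underline c}{k},\qquad K_i=\underline c+i\varepsilon,\qquad a_i=c^{-1}(K_i),\qquad i=1,\dots,k .$$
Fix $i<k$, and let $A_i,Q_i$ be the functions $A,Q$ for the pair $K_i,K_{i+1}$. For $u\in(a_i,a_{i+1})$,
$$v(q+u,1)<\underline c<K_i<K_{i+1}\le K_k<v(q+u,0).$$
Thus the points $(q+u,t)$ with $t\in[K_i,K_{i+1}]$ are interior. They lie in the compact set $\mathcal R\cap\{t\ge\underline c\}$.

By (8) and (9), for large $k$ we have $A_i'<0$ and $Q_i<0$ on $(a_i,a_{i+1})$, uniformly in $i$ and $q$. Also $A_i(a_i)>0>A_i(a_{i+1})$. Hence $A_i$ has a unique root $X_i\in(a_i,a_{i+1})$, which depends continuously on $q$. Set $X_k=l$, and price the options at $\pi^o_K=\Gamma(K)$.

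*Step 2: The aggregator is locally optimal.* By (3), profit is a sum of $k$ functions, each depending on only one $X_i$. For $i<k$, Lemma 4 shows that $X_i$ is a strict local maximizer of its function.

Units beyond $\bar y(q)$ are never exercised, and $\Gamma(K_k)=0$ by Lemma 1(a). Profit is therefore constant in $X_k$ near $l$. Thus the portfolio is a local maximizer.

*Step 3: The day-ahead purchase.* By construction, $|\kappa-c|\le\varepsilon$ on $(0,\bar y(q)]$. The function $u\mapsto v(q+u,s)-c(u)$ decreases at rate at least $\min\phi''$. Hence
$$|y_s-y_s^*(q)|\le\varepsilon/\min\phi''\qquad\text{for all }s. \tag{10}$$
It follows that $\mathbb E\mu_s\to\mathbb E\mu_s^*(q)$ uniformly on $I$ as $k\to\infty$. For fixed $k$, Lemma 1(a) gives
$$\mathbb E\mu_s=\sum_{i=0}^k\int_{K_i}^{K_{i+1}}F(q+X_i,t)\,dt ,$$
which is continuous in $q$.

The function $\pi^{da}-\mathbb E\mu_s^*(q)$ is negative for $q<q^*$ and positive for $q>q^*$. For large $k$, the intermediate value theorem therefore gives $q_k\in I$ with $\mathbb E\mu_s=\pi^{da}$, and $q_k\to q^*$. At $q_k$, every partial derivative in Lemma 1(b) vanishes. By convexity, the LSE is globally optimal.

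By (10), the system cost tends to $J^*$. By the computation in Lemma 2, the aggregator's profit tends to $\mathbb E[\mu_s^*y_s^*-\phi(y_s^*)]>0$. These outcomes are therefore local equilibria for all large $k$. ∎

### E. Proof of Theorem 3

*Step 1: The instance.* For $a\ge0$, we have $\mathbb P\{\theta>a\}\le(1+a)^{-2}$, so
$$\mathbb E(\theta-a)_+\le\frac1{1+a}. \tag{11}$$
Also $m:=\mathbb E\theta^2=2\ln H+O(1)$. Since $(\theta-4)_+^2\ge\theta^2-8\theta$, we get $\mathbb E(\theta-4)_+^2\ge m-8$.

Suppose $q>0$ satisfies a first-order condition $\mathbb E\mu_s=1/4$, where $\mu_s\le(\theta-rq)_+$. Then (11) gives $rq\le3$. This bound applies to $q^*$, to the optimal purchase $q_{ndr}$ without demand response, and to the LSE's purchase in part (c).

At $q=0$ we have $\mu_s^*(0)\ge\min\{\theta,1\}$, whose mean tends to $1/2>\pi^{da}$. Thus $q^*>0$ for large $H$. Moreover, $v(q^*,1)=0<1<H-3\le v(q^*,0)$. The rest of Assumption 1 is immediate. Since $|v_z|=r$ and $\phi''=1$, we have $\rho=r$.

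For any outcome,
$$G=\big[J^*_{ndr}-J(q,0)\big]+\mathbb EW_s,\qquad W_s=\int_0^{y_s}v(q+u,s)\,du-\phi(y_s). \tag{12}$$
The bracket is nonpositive, and it is zero at $q_{ndr}$. The maximum of $W_s$ over $y_s$ is $(\theta-rq-1)_+^2/(2(1+r))$. Hence
$$\frac{m-8}{2(1+r)}\le G^*\le\frac m{2(1+r)} ,$$
which gives the asserted formula for $G^*$.

Under option exercise, $v$ is positive and linear on the exercised units. Therefore
$$W_s=\mu_sy_s-y_s+\tfrac12(r-1)y_s^2. \tag{13}$$

*Step 2: At most one strike is ever exercised.* Consider a local equilibrium of either market. Suppose two strikes are exercised with positive probability. Then so are the two lowest traded strikes, $K<K'$. With $z=q+X_1$, this implies
$$v(z,1)=0<K<K'<v(z,0),$$
so Lemma 4 applies.

Here $b=r$ and $f(t):=f(z,t)=g(t+rz)$. The logarithmic derivative $\ell(t)=f'(t)/f(t)=-3/(1+t+rz)$ is increasing. Put $\hat c=c(X_1)$. By Lemma 4, $\int_K^{K'}(t-\hat c)f\,dt=0$. Consequently,
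$$\begin{aligned}(\hat c-K)f(K)+(K'-\hat c)f(K')&=\int_K^{K'}\big((t-\hat c)f\big)'\,dt\\&=\int_K^{K'}f\,dt+\int_K^{K'}(t-\hat c)\big(\ell(t)-\ell(\hat c)\big)f\,dt\ \ge\ \int_K^{K'}f\,dt .\end{aligned}$$
Thus $Q(X_1)\ge(r-1)\int_K^{K'}f\,dt>0$, contradicting Lemma 4.

*Step 3: Parts (a) and (b).* If nothing is traded, then $G\le0$. Otherwise, Step 2 gives
$$y_s=\min\{X_1,\ (\theta-rq-K)_+/r\}.$$
If $y_s<X_1$, then $\mu_sy_s=Ky_s\le K(\theta-K)_+/r$. If $y_s=X_1$, then $\mu_sy_s\le X_1(\theta-rX_1)_+$. By (11),
$$\mathbb E[\mu_sy_s]\le\frac{K}{r(1+K)}+\frac{X_1}{1+rX_1}\le\frac2r .$$
Combining this with (12) and (13) gives
$$G\le\frac2r+\frac{r-1}2\,\mathbb Ey_s^2. \tag{14}$$

In the original market, the aggregator's profit is $\mathbb E[\mu_sy_s-\phi(y_s)]$ by Lemma 2, and it is nonnegative. Hence $\frac12\mathbb Ey_s^2\le2/r$. Then (14) gives $G\le2$, proving (a).

In the redesigned market, $y_s\le\theta/r$. Then (14) gives $G\le2/r+(r-1)m/(2r^2)$. Dividing by $G^*$ proves (b).

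*Step 4: Part (c).* With $l$ options at strike 1, the LSE exercises $y_s=(\theta-rq-1)_+/r$, and $\mu_s=1$ whenever $y_s>0$. By (13), $W_s=\frac12(r-1)y_s^2$.

Both $q$ and $q_{ndr}$ lie in $[0,3/r]$, and $J(\cdot,0)$ is 1-Lipschitz by (11). Therefore (12) gives
$$G\ge\frac{(r-1)(m-8)}{2r^2}-\frac3r=(1-r^{-2}-o(1))\,G^* .$$
For large $H$ this is positive, so a suitable up-front payment makes both parties better off than without the contract. ∎
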